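\documentclass[acmsmall,screen,nonacm]{acmart}
\usepackage{physics}

\newcommand{\Ry}{\mathtt{Ry}}
\newcommand{\CX}{\mathtt{CX}}
\newcommand{\gX}{\mathtt{X}}
\newcommand{\gG}{\mathtt{G}}
\newcommand{\gM}{\mathtt{M}}
\newcommand{\vqc}{\mathsf{c}}
\newcommand{\stm}{\mathsf{s}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Proof that Verifying Variational Quantum Circuits Is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A classifier built on a variational quantum circuit (VQC) is robust if small changes to its input leave its prediction unchanged. The hardness theorem of Assolini, Marzari, Mastroeni and Di Pierro says that deciding this property is NP-hard. Their proof compiles a Boolean formula into a reversible circuit. We give a direct proof that needs no such compilation. From a one-in-three satisfiability instance with $n$ variables and $S$ solutions, we write down a linear-size VQC with a single input $x$ whose two class probabilities differ by exactly $(3S+\cos x)/2^{n+2}$. This circuit is robust if and only if $S>0$, whatever the perturbation radius. Changing one term shows that the problem is also coNP-hard.
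\end{abstract}

\maketitle

\section{Introduction}

Variational quantum circuits (VQCs) are a standard model in quantum machine learning. A VQC loads classical data into rotation angles, applies a trained sequence of gates, and predicts the class that a measurement is most likely to return. As with a neural network (NN), a slight change in the data can change the prediction, and one would like to certify that this does not happen.

Assolini, Marzari, Mastroeni and Di Pierro~\cite{AMMD} formalize this task as the robustness verification problem \textsc{RVVQC} and develop an abstract interpretation for it. Their main complexity result, which motivates the use of approximation, is that \textsc{RVVQC} is NP-hard~\cite[Section~7.3]{AMMD}. Their proof, the only earlier one we know, combines an encoding of truth assignments, a reversible circuit for a 3-SAT formula, and two correctness lemmas. That circuit uses work qubits and multi-controlled NOT gates, and a universality theorem is needed to express it in the language of VQCs.

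In this paper we replace that construction by a vote. The output qubit averages over all assignments. Solutions vote for class $0$, non-solutions abstain, and one dummy solution of smaller weight votes as the input dictates. The input can therefore change the prediction exactly when there is no true solution. The vote is carried out by rotating a single qubit, and the abstentions come from the fact that the fourth roots of unity sum to zero.

\paragraph{Contributions and Structure}
Sections~\ref{sec:background} and~\ref{sec:vqc} fix the definitions. Section~\ref{sec:hardness} contains the \textbf{complete proof of NP-hardness}. The only result it imports is the NP-completeness of the problem we reduce from. Section~\ref{sec:variants}, which the main proof does not need, derives \textbf{coNP-hardness} and covers \textbf{a fixed nominal input and finite precision}. Section~\ref{sec:related} compares the two proofs and credits the ideas we use.

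\section{Background}\label{sec:background}

\subsection{Quantum Computation}

We write $\iota$ for the imaginary unit. We use the one-qubit gates
\[
\Ry(\alpha)=\begin{pmatrix}\cos(\alpha/2)&-\sin(\alpha/2)\\ \sin(\alpha/2)&\cos(\alpha/2)\end{pmatrix},
\qquad
\gX=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
which satisfy
\begin{equation}\label{eq:rules}
\Ry(\alpha)\,\Ry(\alpha')=\Ry(\alpha+\alpha'),\qquad \gX\,\Ry(\alpha)\,\gX=\Ry(-\alpha).
\end{equation}
The controlled-NOT $\CX^{q,t}$ applies $\gX$ to qubit $t$ when qubit $q$ is $1$. The \emph{bias} of a qubit is the probability of measuring $0$ minus the probability of measuring $1$. The state $\Ry(\alpha)\ket{0}$ has bias $\cos^2(\alpha/2)-\sin^2(\alpha/2)=\cos\alpha$.

\subsection{One-in-Three Satisfiability in a Nutshell}

An instance $\Phi$ of \textsc{Positive 1-in-3-SAT} is a list of three-element sets $C_1,\dots,C_m\subseteq\{1,\dots,n\}$, called clauses. A \emph{solution} is a vector $z\in\{0,1\}^n$ with $\sum_{i\in C_j}z_i=1$ for every $j$. Deciding whether a solution exists is NP-complete~\cite{Schaefer}; see also~\cite[Problem LO4]{GJ}. After deleting unused variables, we may assume that every index occurs in some clause.

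\section{VQC-based Classifiers}\label{sec:vqc}

We use the model of~\cite[Sections~4 and~7]{AMMD}.

\subsection{Syntax and Semantics}

A \emph{statement} $\stm$ is a sequence of gates, separated by semicolons and executed from left to right. Each gate is a controlled-NOT or a rotation of one qubit about a coordinate axis. The angle of a rotation is either a real input variable, as in the \emph{encoding} gate $\Ry^q[x]$, or a constant weight, as in the \emph{parametric} gate $\Ry^q_w$. A VQC $\vqc=\stm;\gM$ runs $\stm$ on $\ket{0\cdots0}$ and measures in the standard basis.

An \emph{input} $\sigma$ assigns a real number to each input variable. Given a list $\mathbf q$ of observed qubits, the \emph{class} $\xi_{\vqc,\mathbf q}(\sigma)$ is the most probable outcome on $\mathbf q$. None of our results depends on how ties are resolved.

\subsection{Robustness Verification}

\begin{definition}[\textsc{RVVQC}~\cite{AMMD}]\label{def:rvvqc}
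Given a VQC $\vqc$, observed qubits $\mathbf q$ and a radius $\epsilon$, decide whether $\vqc$ is \emph{robust}, that is, whether every input $\sigma$ satisfies
\begin{equation}\label{eq:robust}
\xi_{\vqc,\mathbf q}(\sigma')=\xi_{\vqc,\mathbf q}(\sigma)\quad\text{for all $\sigma'$ with }\|\sigma'-\sigma\|_\infty\le\epsilon.
\end{equation}
\end{definition}

\section{Hardness of Robustness Verification}\label{sec:hardness}

\subsection{The Reduction}

\begin{theorem}\label{thm:main}
\textsc{RVVQC} is NP-hard under polynomial-time many-one reductions. This holds for every fixed $\epsilon>0$, even for circuits with one input variable and one observed qubit.
\end{theorem}

The reduction uses one \emph{rotation gadget}, the usual controlled rotation~\cite{Barenco}. Fix a qubit $t$, and let $e$ range over the bit strings of the other qubits. We say that a statement \emph{rotates by} a real function $\theta$ if it maps $\ket{e}\ket{\varphi}$ to $\ket{e}\,\Ry(\theta(e))\ket{\varphi}$ for every $e$ and every state $\ket{\varphi}$ of $t$.

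\begin{lemma}\label{lem:gadget}
Given a sum $\theta$ of $N$ real monomials of degree at most two in the bits of $e$, one can write down a statement $\gG_\theta$ of at most $10N$ gates that rotates by $\theta$.
\end{lemma}

\begin{proof}
The gate $\Ry^t_w$ rotates by the constant $w$. Suppose that $\stm_+$ and $\stm_-$ rotate by $f/2$ and $-f/2$. By~\eqref{eq:rules}, the two angles in
\[
\stm_+;\ \CX^{q,t};\ \stm_-;\ \CX^{q,t}
\]
cancel when $e_q=0$ and add up to $f$ when $e_q=1$, so this statement rotates by $e_qf$. Thus monomials of degree $0$, $1$ and $2$ take $1$, $4$ and $10$ gates. Concatenating statements adds their angles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi$ be an instance of \textsc{Positive 1-in-3-SAT}, and let $S$ be its number of solutions.

\emph{The circuit.}
Besides the observed qubit $t$, take qubits $b,y,z_1,\dots,z_n$ and two qubits $k_j',k_j''$ for each clause. We use the same letter for a qubit and its bit, and put $k_j=k_j'+2k_j''\in\{0,1,2,3\}$. Define
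\begin{equation}\label{eq:theta}
d_j=y+\sum_{i\in C_j}z_i-1,
\qquad
\theta=\pi\,by+\frac{\pi}{2}\sum_{j=1}^m k_jd_j ,
\end{equation}
and let
\[
\vqc_\Phi\;=\;\Ry^b[x];\ \ \Ry^y_{\pi/3};\ \ \bigl(\Ry_{\pi/2}\text{ on every }z_i,k_j',k_j''\bigr);\ \ \gG_\theta;\ \ \gM .
\]
The polynomial $\theta$ is quadratic and has $10m+1$ monomials. So $\vqc_\Phi$ has $O(n+m)$ gates, its weights come from a fixed finite set, and it can be built in polynomial time.

\emph{Its bias.}
The gates before $\gG_\theta$ prepare a product state $\sum_e a_e\ket{e}\ket{0}$. Under the distribution $|a_e|^2$ the bits are independent, $z$ and the $k_j$ are uniform, $y=1$ has probability $\sin^2(\pi/6)=1/4$, and $\Ex[(-1)^b]=\cos x$. The final state is $\sum_e a_e\ket{e}\,\Ry(\theta(e))\ket{0}$. Since the vectors $\ket{e}$ are orthogonal, the bias of $t$ is
\[
\beta(x)=\Ex[\cos\theta]=\operatorname{Re}\,\Ex\Bigl[(-1)^{by}\prod_{j=1}^m \iota^{\,k_jd_j}\Bigr].
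\]
Average over the $k_j$ first. We have $-1\le d_j\le3$, so $\frac14\sum_{k=0}^3\iota^{\,kd_j}$ is $1$ if $d_j=0$ and is $0$ otherwise. Hence only the pairs $(y,z)$ with $d_1=\dots=d_m=0$ contribute. For $y=0$ these are the $S$ solutions of $\Phi$. For $y=1$ there is only the dummy solution $z=0$, because every index occurs in a clause. Therefore
\begin{equation}\label{eq:bias}
\beta(x)=\frac34\cdot\frac{S}{2^n}+\frac14\cdot\frac{\cos x}{2^n}=\frac{3S+\cos x}{2^{n+2}} .
\end{equation}
It follows that $\Phi$ has a solution if and only if $\vqc_\Phi$ is robust:

\smallskip\noindent
$\boxed{\Longrightarrow}$ If $S\ge1$, then $\beta(x)>0$ for all $x$, so every input has class $0$.

\smallskip\noindent
$\boxed{\Longleftarrow}$ If $S=0$, then $\beta$ changes sign at $\pi/2$, so arbitrarily close inputs have different classes.
\end{proof}

\subsection{An Example}

The clauses $\{1,2,3\}$ and $\{2,3,4\}$ have the three solutions $0100$, $0010$ and $1001$. The bias is $(9+\cos x)/64$, and the class is always $0$. Now add the clauses $\{1,2,4\}$ and $\{1,3,4\}$. Summing the four equations gives $3(z_1+z_2+z_3+z_4)=4$, so no solution remains. The bias becomes $(\cos x)/64$, and the inputs $1.57$ and $1.58$ receive different classes.

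\section{On Variants of the Verification Problem}\label{sec:variants}

\paragraph{Searching for a Counterexample}
In NN verification, NP-hardness is often stated for the question of whether a violation exists~\cite{Katz}. To obtain that version, we let the input control the true solutions instead of the dummy one.

\begin{proposition}\label{prop:conp}
The complement of \textsc{RVVQC} is NP-hard under the restrictions of Theorem~\ref{thm:main}. Equivalently, \textsc{RVVQC} is coNP-hard.
\end{proposition}

\begin{proof}
Replace the term $\pi by$ in~\eqref{eq:theta} by $\pi b(1-y)$. The same calculation gives
\begin{equation}\label{eq:bias2}
\beta(x)=\frac{3S\cos x+1}{2^{n+2}} .
\end{equation}
This is always positive if $S=0$, and it changes sign at $\arccos(-1/(3S))$ if $S\ge1$.
\end{proof}

In particular, \textsc{RVVQC} lies in neither NP nor coNP unless these classes coincide.

\paragraph{Fixed Inputs and Finite Precision}
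In practice one checks~\eqref{eq:robust} at a given nominal input, and all numbers have finitely many digits. Neither restriction removes the hardness.

\begin{proposition}
For every fixed $\epsilon>0$, deciding~\eqref{eq:robust} at the single input $\sigma=0$ is NP-hard and coNP-hard. This result and the two above remain true when inputs and weights must have finite binary expansions.
\end{proposition}

\begin{proof}
Since $\cos2<-0.41$, each of~\eqref{eq:bias} and~\eqref{eq:bias2} has the following gap. In the robust case, $2^{n+2}\beta(x)\ge1$ for all $x$. In the other case, $2^{n+2}\beta(0)\ge1$ and $2^{n+2}\beta(2)<-1/5$.

Choose a power of two $r\ge1$ with $2/r\le\epsilon$, and repeat the encoding gate $r$ times. This replaces $x$ by $rx$. The robust circuits still have a constant class. The others violate~\eqref{eq:robust} at $\sigma=0$ with $\sigma'=2/r$, a fixed number with a finite binary expansion.

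Changing one weight by $\eta$ moves the final state by at most $|\eta|/2$ in norm, and hence moves the bias by at most $|\eta|$. If the circuit has $g$ weights, round each to within $2^{-n-5}/g$, which takes $O(n+\log m)$ bits. Then $2^{n+2}\beta$ moves by at most $1/8$ at every input, so all the signs above are preserved.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{The Earlier Proof}
Assolini et al.~\cite{AMMD} encode an assignment by $n$ input angles in $\{0,\pi\}$. They evaluate a 3-SAT formula on it by reversible simulation~\cite{KSV}, storing the clause values in work qubits and taking their conjunction. The multi-controlled gates involved belong to the language only through the decompositions of~\cite{Barenco}. Their lemmas show that one of these inputs receives class $1$ exactly when the formula is satisfiable. To reach Definition~\ref{def:rvvqc}, one must still treat the radius and the inputs outside $\{0,\pi\}^n$. Unsatisfiable formulas then give robust circuits, which is the direction of Proposition~\ref{prop:conp}.

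Our circuit stores no clause values, computes no conjunction of clauses, and is written directly in the gates of the language. The identity~\eqref{eq:bias} describes it on all real inputs, so it settles both implications for every radius at once. Both circuits have linear size, although ours uses two qubits per clause.

\paragraph{Counting with Roots of Unity}
The ingredients of our proof are known, and our contribution is to combine them into~\eqref{eq:bias}. Lemma~\ref{lem:gadget} iterates the controlled rotation of Barenco et al.~\cite[Lemma~5.4]{Barenco}. Detecting an equation by averaging over a multiplier is classical. Ehrenfeucht and Karpinski~\cite{EK} showed that counting the zeros of a single low-degree polynomial is hard, and Dawson et al.~\cite{Dawson} and Montanaro~\cite{Montanaro} relate such counts to quantum amplitudes. The closest circuit we know is that of De Raedt et al.~\cite{DeRaedt}, which counts number partitions with a multiplier register and reads the result through a multi-qubit AND. Reading an average phase from one qubit is the idea of the Hadamard test; see~\cite{KL}. Letting a single witness tip an almost balanced vote goes back to Gill's proof that $\mathrm{NP}\subseteq\mathrm{PP}$~\cite{Gill}, and planting a solution with a fresh variable is folklore.

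\paragraph{Verification and Training}
Katz et al.~\cite{Katz} proved NP-completeness of finding property violations in ReLU networks. Guan, Fang and Ying~\cite{GFY} give algorithms that verify quantum classifiers against perturbations of the input quantum state. Bittel and Kliesch~\cite{BK} showed that training variational circuits is NP-hard, and Koh et al.~\cite{Koh} extended this to finding local minima. Those two results concern the choice of weights, which are fixed in \textsc{RVVQC}.

\section{Conclusion}

The NP-hardness of \textsc{RVVQC} follows from one gadget and one average. The same calculation gives coNP-hardness, and both results hold with a single input and a single observed qubit.

\paragraph{Future Directions.}
The problem, as defined in~\cite{AMMD}, compares exact probabilities, and our circuits use this: their bias can be exponentially small. It would be useful to determine the exact complexity of \textsc{RVVQC}, both as defined and under the promise that a violation, if there is one, has an inverse-polynomial margin.

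\end{document}
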